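# When Crossover Prevents the Convergence of Elitist Evolutionary Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a generational evolutionary algorithm with one elite and fixed Gaussian mutation on continuous functions over $\mathbb R^\ell$ with bounded level sets. Crossover forms each coordinate of a child as $Ax+(1-A)y$, using independent weights $A$ with bounded density and finite variance. Let $m_*=\min_{1\le s\le2}\mathsf E(|A|^s+|1-A|^s)$. Suppose that $m_*>1$, that every child has two distinct parents, and that dimension and population size are large relative to the selection pressure. Then the algorithm almost surely makes only finitely many improvements, on every such function. If $m_*<1$, it converges on every such function under uniform mating in a large population. We also show that, when an expanding crossover is skipped only rarely, the classical upper bound on the time to approach a unique minimizer is nearly exact for large dimensions and populations.

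## I. INTRODUCTION

An evolutionary algorithm (EA) is called *elitist* if its best objective value never deteriorates. Rudolph [1] proved that an elitist EA converges whenever mutation reaches the $\epsilon$-optimal set with a probability bounded below over all populations. Gaussian mutation in $\mathbb R^\ell$ has no such bound. For this case he gave a second argument, which needs bounded level sets and a minimum probability that crossover leaves the best individual unaltered. He observed that crossover might otherwise expel all individuals from the level set, but he gave no example in which convergence fails. He also asked for convergence conditions that can be checked on single operators.

It will be shown that failure does occur, with standard operators and even on the sphere function. For the coordinatewise crossovers of section II, the outcome is governed by the number $m_*$.

- If $m_*>1$, parents are always distinct, and dimension and population size are large relative to the selection pressure, then the children almost surely escape to infinity (Theorem 1).
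- If $m_*<1$, the EA converges under uniform mating in a large population (Theorem 2).
- If, in the first case, crossover is skipped at a small rate, then the upper bound obtained from Rudolph's argument is asymptotically tight up to a factor close to one. Here the minimizer must be unique and the best individual must be the one copied most often (Theorem 3).

General criteria in terms of the transition probabilities of the whole algorithm were given in [2]. The counterexamples in [3; 4] rely on a collapsing step size, whereas our step size is fixed. The mean-field theory in [5] treats crossover weights in $[0,1]$, and [6] gives sufficient operator-wise drift conditions.

Closest to our work are [7; 8], which compute how crossover changes the population variance in the absence of selection. The value $\alpha=(\sqrt3-1)/2$ at which BLX-$\alpha$ preserves variance is known from there. Growth of the expected variance, however, does not decide convergence (see section IV). To our knowledge, the almost sure failure under selection and elitism and the lower bound of Theorem 3 are new.

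We borrow two further ideas. Conditions on $\mathsf E(|A|^s+|1-A|^s)$ come from the theory of the smoothing transform [9]. Bounding the influence of selection by one factor per ancestor resembles the family tree method of [10].

Section III contains the main result, and section IV examines its sharpness.

## II. THE MARKOV MODEL

Throughout, $f:\mathbb R^\ell\to\mathbb R$ is continuous with bounded level sets. Its minimum is $f^*$, and $M_\epsilon=\{x:f(x)\le f^*+\epsilon\}$. Generation $t$ is a tuple $X_t=(X_{t,0},\dots,X_{t,N})$ with $N\ge2$, and $X_0$ is arbitrary but fixed. Generation $t+1$ is formed as follows.

1. The *elite* $X_{t+1,0}$ is a copy of a best member of $X_t$.
2. Each of the $N$ *children* $v=(t+1,i)$, $1\le i\le N$, independently draws an ordered pair $(p,q)$ of members of generation $t$ as its *parents*. The distribution $\pi_t$ of the pair may be any measurable function of $t$ and $X_t$.
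3. The coordinates of $v$ are
$$X_{v,j}=A_{v,j}X_{p,j}+(1-A_{v,j})X_{q,j}+\sigma Z_{v,j},\qquad j=1,\dots,\ell. \tag{1}$$

Here $\sigma>0$, the $Z_{v,j}$ are standard normal, and the *weights* $A_{v,j}$ are copies of a random variable $A$. All these variables are independent of each other and of the randomness used to draw parents. We assume that $\mathsf EA^2<\infty$ and that $A$ has a density bounded by some $D\ge1$. Put
$$m(s)=\mathsf E\big(|A|^s+|1-A|^s\big),\qquad m_*=\min_{1\le s\le2}m(s).$$
We call the crossover *expanding* if $m_*>1$.

For BLX-$\alpha$ [11], $A$ is uniform on $[-\alpha,1+\alpha]$. For simulated binary crossover (SBX) [12] with index $\nu>1$, applied to every coordinate and with one child per mating, $A=(1\pm\zeta)/2$. The sign is fixed or random, and $\zeta>0$ has density $\frac{\nu+1}2\min\{z^\nu,z^{-\nu-2}\}$.

The event $p=q$ means that an individual reaches the mutation step unaltered. We say that selection has *bounds* $(\kappa,\theta)$, where $\kappa\ge2$ and $0\le\theta\le1$, if always
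$$\pi_t(p,q)\le\kappa/N^2\quad(p\ne q),\qquad \pi_t(p,p)\le\theta/N. \tag{2}$$
For example, hold two binary tournaments and repeat both until the winners differ. Then $\pi_t(p,q)\le4/(N^2-1)$, so the bounds are $(6,0)$.

Let $T_\epsilon$ be the first generation with a member in $M_\epsilon$. As in [1], the EA *converges* if its best value converges completely to $f^*$. By elitism this means $\sum_t\mathsf P\{T_\epsilon>t\}=\mathsf ET_\epsilon<\infty$ for all $\epsilon>0$.

We shall use two published results.

**Densities of sums** (Rogozin and Ball; see [13, Theorem 1.2]). If $A_1,\dots,A_n$ are independent with densities at most $D$, and $a\neq0$, then $\sum a_iA_i$ has density at most $\sqrt2D(\sum a_i^2)^{-1/2}$.

**Biggins' theorem** ([14], specialized to our weights). Give the two edges below each node of a binary tree an independent copy of $(A,1-A)$. Let $W_u$ be the product along the path from the root to $u$, and let $\Sigma_n(s)=\sum|W_u|^s$, summed over depth $n$. Write $\varphi=\ln m$. If $0<s<2$ and $s\varphi'(s)<\varphi(s)$, then $\Sigma_n(s)/m(s)^n$ almost surely has a finite positive limit. The theorem's condition $\mathsf E\,\Sigma_1(s)\ln^+\Sigma_1(s)<\infty$ follows from $\mathsf EA^2<\infty$.

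Two elementary bounds are also needed. If $Y$ has density at most $M$ and $0<\tau\le1/2$, then
$$\mathsf E|Y|^{-\tau}\le(2M)^\tau/(1-\tau)\le(8M)^\tau. \tag{3}$$
If $B$ is binomial with mean at most $\mu$, then $\mathsf Ee^B\le e^{2\mu}$, so
$$\mathsf P\{B>2\mu+6\ln N\}\le N^{-6}. \tag{4}$$

## III. MAIN RESULT

We shall show that the distance between mates grows exponentially. Over $k$ generations an expanding crossover gains a constant factor in each of the $\ell$ coordinates. Selection can distort the law of a $k$-generation pedigree only by a factor independent of $\ell$.

The first lemma concerns one coordinate. Take a complete binary tree of depth $k$. The edges below the root carry $+1$ and $-1$, and those below every other inner node carry an independent copy of $(A,1-A)$. Let $c_u$ be the product along the path to leaf $u$.

**Lemma 1** *Let $m_*>1$ and $L>0$. There are $k\ge2$, $\tau\in(0,1/4]$ and numbers $\lambda_u\ge0$ with sum one such that, for all nonzero reals $d_u$,*
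$$\mathsf E\Big(\sum_uc_u^2d_u^2\Big)^{-\tau/2}\le e^{-L\tau}\prod_u|d_u|^{-\tau\lambda_u}.$$

**Proof:** We first show that $\mathsf E\ln\Sigma_n(2)\to\infty$, by a standard branching random walk argument. The function $\varphi$ is convex and continuous on $[0,2]$ and smooth inside. It is positive on $[1,2]$ by assumption. It is positive on $(0,1)$ because there $|a|^s+|1-a|^s>1$ for $a\notin\{0,1\}$.

The function $\varphi(s)-s\varphi'(s)$ tends to $\ln2$ as $s\downarrow0$. Let $s_0$ be its first zero in $(0,2)$, or $s_0=2$ if it has none. For $0<r<s<s_0$, convexity gives
$$\ln\Sigma_n(2)\ge\ln\Sigma_n(s)+\frac{2-s}{s-r}\big(\ln\Sigma_n(s)-\ln\Sigma_n(r)\big).$$
Apply Biggins' theorem and let $r\uparrow s$. Almost surely,
$$\liminf_n n^{-1}\ln\Sigma_n(2)\ge\varphi(s)+(2-s)\varphi'(s).$$
As $s\uparrow s_0$, the right side tends to $2\varphi(s_0)/s_0>0$. Since $\Sigma_n(2)\ge2^{-n}$, Fatou's lemma proves the claim.

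The sum $Q=\sum c_u^2$ consists of two copies of $\Sigma_{k-1}(2)$. Fix $k$ with $\mathsf E\ln Q\ge2L+2$, and put $\lambda_u=\mathsf E(c_u^2/Q)$ and $Y=\ln\sum c_u^2d_u^2$. Concavity of the logarithm yields
$$\mathsf EY\ge2L+2+\sum\lambda_u\ln d_u^2. \tag{5}$$

Let $V=k\ln2+\max_u|\ln c_u^2|$. Then $|Y-\ln\max_u d_u^2|\le V$, so $|Y-\mathsf EY|\le V'=V+\mathsf EV$. Moreover $\mathsf Ee^{V/4}<\infty$, by (3) and $\mathsf EA^2<\infty$. For a small $\tau\le1/4$ that does not depend on the $d_u$, Taylor's formula therefore gives
$$\mathsf Ee^{-\tau(Y-\mathsf EY)/2}\le1+\tau^2\,\mathsf E\big(V'^2e^{V'/8}\big)\le e^\tau.$$
Together with (5), this proves the lemma. $\square$

For the rest of this section assume $m_*>1$ and (2). Define $L$ by $64\sqrt2D^2e^{-L}=e^{-5}$, and fix $k$ and $\tau$ from Lemma 1. They depend only on the law of $A$.

For a child $v$ with parents $(p,q)$, and for a set $S$ of children, let
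$$\Delta_v=X_p-X_q,\qquad U_v=\prod_{j=1}^\ell|\Delta_{v,j}|^{-\tau},\qquad\Phi(S)=\frac1N\sum_{v\in S}U_v.$$
Let $\mathcal G_t$ be generated by the run up to $X_{t-1}$ and by the parent pairs of generation $t$. The elite and the vectors $\Delta_v$ of generation $t$ are $\mathcal G_t$-measurable. The weights and mutations of generation $t$ are independent of $\mathcal G_t$.

Let $t\ge2$, and let $S$ be a $\mathcal G_t$-measurable set of children of generation $t$, each with distinct parents. We define three sets.

- $S^+$ contains the children of generation $t+1$ that have distinct parents, at least one of them in $S$.
- $S^*$ contains the children of generation $t+k$ whose pedigree back to generation $t$ is a complete binary tree of distinct children, with all leaves in $S$. Such a pedigree contains no elite.
- $S'=(S^*)^+$.

**Lemma 2** *The following bounds hold.*

*(a) If $S$ contains all children of generation $t$ with distinct parents, then $\mathsf E\Phi(S)\le2\kappa(4/\sigma)^{\tau\ell}$.*

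*(b) $\mathsf E[\Phi(S^+)\mid\mathcal G_t]\le2\kappa(8D)^{\tau\ell}\,\Phi(S)$.*

*(c) If $\tau\ell\ge(2^k+1)\ln\kappa$, then $\mathsf E[\Phi(S')\mid\mathcal G_t]\le e^{-4\tau\ell}\,\Phi(S)$.*

**Proof:** (a) Of two distinct members $p,q$ of generation $t-1$, at least one is a child. Integrating over its mutation and using (3) gives $\mathsf E\prod_j|X_{p,j}-X_{q,j}|^{-\tau}\le(4/\sigma)^{\tau\ell}$. Now sum over the $N(N+1)$ pairs and use (2).

(b) By (2), the left side is at most
$$\frac{2\kappa}{N^2}\sum_{u\in S}\sum_{w\ne u}\mathsf E\Big[\prod_j|X_{u,j}-X_{w,j}|^{-\tau}\Bigm|\mathcal G_t\Big].$$
Condition also on all weights and mutations of generation $t$ except the weights of $u$. The coordinates of $X_u-X_w$ are then independent, with densities at most $D/|\Delta_{u,j}|$. By (3), each term is at most $(8D)^{\tau\ell}U_u$.

(c) Fix a child $v$ of generation $t+k$, and a labelled tree $\mathcal T$ that would place it in $S^*$. This tree prescribes $2^k-1$ parent pairs. Condition on $\mathcal G_t$ and on all weights and mutations, and draw the pairs generation by generation. By (2), $\mathcal T$ is the pedigree of $v$ with conditional probability at most $(\kappa/N^2)^{2^k-1}$. Hence
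$$\mathsf E[U_v\,1\{\text{pedigree}=\mathcal T\}\mid\mathcal G_t]\le(\kappa/N^2)^{2^k-1}\,\mathsf E[U^{\mathcal T}\mid\mathcal G_t], \tag{6}$$
where $U^{\mathcal T}$ is the value of $U_v$ obtained by applying (1) along the fixed tree $\mathcal T$.

Selection plays no part in $U^{\mathcal T}$, so its $\ell$ factors are independent given $\mathcal G_t$. Along $\mathcal T$,
$$\Delta_{v,j}=\sum_{\text{leaves }u}c_{u,j}\,\Delta_{u,j}\,A_{u,j}+R_j,$$
where $(c_{u,j})_u$ is distributed as in Lemma 1. Neither these coefficients nor $R_j$ involve the weights of the leaves. We integrate over the leaf weights, using the bound on densities of sums and (3), and then apply Lemma 1. With $\rho=(8\sqrt2De^{-L})^{\tau\ell}$ this gives
$$\mathsf E[U^{\mathcal T}\mid\mathcal G_t]\le\rho\prod_uU_u^{\lambda_u}\le\rho\sum_u\lambda_uU_u.$$

At most $N^{2(2^k-1)-1}$ labelled trees have a given child at a given leaf position. Summing (6) over $\mathcal T$ therefore yields $\mathsf E[\Phi(S^*)\mid\mathcal G_t]\le\kappa^{2^k-1}\rho\,\Phi(S)$. After applying (b) to $S^*$, the total factor is $2\kappa^{2^k}e^{-5\tau\ell}\le e^{-4\tau\ell}$. $\square$

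Next we count the members that these sets omit.

**Lemma 3** *Let $h=N-|S|$ and $H=N+1-|S^*|$. There is a constant $a\geq1$, depending only on $k$, such that $K=\kappa^a$ satisfies*
$$\mathsf P\{H>K(h+\theta N+\ln N)\mid\mathcal G_t\}\le KN^{-5}.$$
*Given the run up to $X_{t+k}$, the number $N-|S'|$ is binomial with mean at most $\kappa H^2/N+2\theta N$.*

**Proof:** A child outside $S'$ has equal parents or two parents outside $S^*$. So the second assertion follows from (2).

Also by (2), the number of children with a parent in a given set of $n$ members is binomial with mean at most $3\kappa n$. Regard elites as having no parents. By (4), every child of generation $t$ has at most $6(7\kappa)^r\ln N$ descendants in generation $t+r$ for each $r\le k$, except with probability $kN^{-5}$.

Call two members of a generation *related* if they descend from a common child of generation $t$. Each member has at most $2^k$ such ancestors. As long as the bounds on descendants hold, a generation therefore has at most $6(14\kappa)^kN\ln N$ related ordered pairs.

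Mark the $h+1$ members of generation $t$ outside $S$. In each later generation, mark the elite and every child whose parents are equal, are related, or include a marked member. By induction, the pedigree of an unmarked member is a complete binary tree of distinct children with leaves in $S$. Hence $H\le H_k$, where $H_r$ counts the marked members of generation $t+r$. By (2) and (4),
$$H_{r+1}\le1+2\big(3\kappa H_r+2\theta N+6\kappa(14\kappa)^k\ln N\big)+6\ln N$$
for all $r<k$, except with a further probability $kN^{-6}$. Since $\kappa\ge2$, iteration proves the first assertion. $\square$

These lemmas lead to the main result.

**Theorem 1** *Let $m_*>1$. There are $c,C>0$, depending only on the law of $A$, with the following property. If selection has bounds $(\kappa,0)$ with $\kappa\le\min\{e^{c\ell},N^c\}$, then for all $R>0$ and $t\ge2$,*
$$\mathsf P\Big\{\min_{1\le i\le N}\|X_{t,i}\|_\infty\le R\Big\}\le C\,N^{C/\ell}\,(R/\sigma)^{1/2}e^{-ct}. \tag{7}$$
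*Consequently, for every $f$, $\sigma$ and $X_0$, the best value almost surely changes only finitely often. If the minimizers of $f$ form a null set and $X_0$ contains none of them, its final value almost surely exceeds $f^*$.*

**Proof:** Take $c$ small enough for Lemma 2(c) to apply. Then $\gamma=1/(2\tau\ell)\le1/2$ and $(2\kappa)^{2\gamma}\le2$. Let $S_t$ be the set of all children of generation $t$, and put $\Psi_t=\Phi(S_t)^\gamma$. Since $\theta=0$, we have $S_t^+=S_{t+1}$. Lemma 2(a), (b) and Jensen's inequality give
$$\mathsf E\Psi_2\le4\sigma^{-1/2},\qquad\mathsf E[\Psi_{t+r}^2\mid\mathcal G_t]\le(16D)^r\,\Psi_t^2. \tag{8}$$

By Lemma 3 with $h=\theta=0$, the event $S_t'\ne S_{t+k+1}$ has conditional probability at most
$$\delta=KN^{-5}+\kappa K^2(\ln N)^2/N.$$
Off this event we use Lemma 2(c) and Jensen's inequality. On it we use (8) and the Cauchy–Schwarz inequality. Thus
$$\mathsf E[\Psi_{t+k+1}\mid\mathcal G_t]\le\Big(e^{-2}+\sqrt{\delta\,(16D)^{k+1}}\Big)\Psi_t.$$
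Because $2\le\kappa\le N^c$, the factor is at most $1/2$ if $c$ is small. With (8) we obtain $\mathsf E\Psi_t\le C\sigma^{-1/2}2^{-t/(k+1)}$.

Given $\mathcal G_t$, the coordinates of a child $v$ of generation $t$ are independent. Coordinate $j$ lies in $[-R,R]$ with probability at most $\min\{1,2RD/|\Delta_{v,j}|\}\le(2RD/|\Delta_{v,j}|)^\tau$. So the event in (7) has conditional probability at most
$$\min\{1,N(2RD)^{\tau\ell}\Phi(S_t)\}\le N^\gamma(2RD)^{1/2}\Psi_t.$$
Taking expectations proves (7).

By the Borel–Cantelli lemma, only finitely many children enter the initial level set. Every child has a density, so almost surely none lies in a given null set. $\square$

## IV. DISCUSSION

We first show that the condition on the crossover cannot be weakened, except possibly at its boundary.

**Theorem 2** *The EA converges, for all $\ell$, $\sigma$ and $X_0$, in each of the following cases.*

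*(a) $m(2)\le1$, $f(x)/\|x\|^2\to1$ as $\|x\|\to\infty$, and under $\pi_t$ the expected objective value of each parent is at most the population mean.*

*(b) $\pi_t$ is uniform on pairs of distinct members, and either $m(2)\le1$, or $m_*<1$ and $N\ge N_0$. Here $N_0$ depends only on the law of $A$.*

**Proof:** Write $\mathsf E_t$ for expectation given $X_t$, and $O(1)$ for bounds independent of $t$ and $X_t$. It suffices to find $\Lambda\ge0$ with bounded level sets and $\mathsf E\Lambda(X_1)<\infty$ such that, for some $n$ and $\rho<1$,
$$\mathsf E_t\Lambda(X_{t+n})\le\rho\Lambda(X_t)+C_0\qquad(t\ge1). \tag{9}$$
Indeed, on the bounded set $\{\Lambda\le(C_0+1)/(1-\rho)\}$, Gaussian mutation places a child in $M_\epsilon$ with probability at least some $\delta>0$. While $T_\epsilon>t$, the nonnegative quantity $(\Lambda(X_t)+(C_0+1)/\delta)\,1\{T_\epsilon>t\}$ then loses at least one in expectation every $n$ steps. Hence $\mathsf ET_\epsilon<\infty$. Note also that the elite stays in a bounded set.

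Suppose $m(2)\le1$, and let $\Lambda$ be the population mean of $\|x\|^2$. We have
$$\mathsf E(Ax+(1-A)y)^2=x^2\,\mathsf EA+y^2\,\mathsf E(1-A)-\tfrac12(1-m(2))(x-y)^2,$$
and $m(2)\le1$ implies $0\le\mathsf EA\le1$. In both cases, for every $\eta>0$, each parent has expected squared norm at most $(1+\eta)\Lambda(X_t)+O(1)$. Thus
$$\mathsf E_t\Lambda(X_{t+1})\le\tfrac N{N+1}(1+\eta)\Lambda(X_t)+O(1),$$
which is (9) for $\eta<1/N$.

Now let $m_*<1$ in case (b). Since $m(1)\ge1$, there is $s\in(1,2]$ with $m(s)<1$. We use the inequality of von Bahr and Esseen [15] for independent centered $\xi_i$ and real $x$:
$$\mathsf E\Big|x+\sum\xi_i\Big|^s\le|x|^s+2\sum\mathsf E|\xi_i|^s. \tag{10}$$
This form follows by induction from $|x+y|^s+|x-y|^s\le2|x|^s+2|y|^s$ and Jensen's inequality.

Fix a coordinate. Let $\mu_t$ be its population mean, and let $V_t$ be the population mean of $|x-\mu_t|^s$. Given $X_t$, the children of generation $t+1$ are independent with mean $\mu_t$, and each satisfies $\mathsf E_t|x-\mu_t|^s\le3V_t+O(1)$. So (10) gives
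$$\mathsf E_t|\mu_{t+1}|^s\le\tfrac N{N+1}|\mu_t|^s+6N^{1-s}V_t+O(1). \tag{11}$$
The quantity $V_{t+r}$ is at most four times the mean of $|x-\mu_t|^s$ over generation $t+r$. Boundedness of the elite gives $|\mu_t|^s\le2(N+1)V_t+O(1)$. Hence $\mathsf E_tV_{t+1}\le28V_t+O(1)$.

Trace a child of generation $t+n$ back to generation $t+1$, stopping at elites. Under uniform mating this pedigree is independent of the weights, the mutations and $X_{t+1}$. Let $C_n$ denote constants depending only on $n$, $s$ and the law of $A$. With probability at least $1-C_n/N$, the pedigree is a tree of distinct children. In that case (10), applied given the weights of the inner nodes, bounds the conditional expectation of $|x-\mu_t|^s$ by $12\,m(s)^{n-1}V_t+O(1)$. For any other pedigree, the triangle inequality gives the bound $C_n(V_t+|\mu_t|^s)+O(1)$.

Fix $n$ with $48\,m(s)^{n-1}\le1/2$. These bounds and the iteration of (11) yield
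$$\mathsf E_tV_{t+n}\le\big(\tfrac12+C_n/N\big)V_t+C_n|\mu_t|^s/N+O(1),$$
$$\mathsf E_t|\mu_{t+n}|^s\le\tfrac N{N+1}|\mu_t|^s+C_nN^{1-s}V_t+O(1).$$
For large $N$, the sum of $|\mu_t|^s+N^{(1-s)/2}V_t$ over all coordinates therefore satisfies (9). $\square$

The criterion differs from the variance criterion $m(2)\le1$. Let $A$ be uniform on $[-w,w]$ with probability $w^{-7/4}$, and uniform on $[0,1]$ otherwise. As $w\to\infty$ we have $m(2)\to\infty$ but $m(3/2)\to4/5$, so Theorem 2(b) applies. For the standard operators the two criteria agree.

**Corollary** *Let $f(x)=\|x\|^2$, let $X_0$ not contain the origin, and let the parents be distinct winners of binary tournaments.*

*(i) With BLX-$\alpha$ and $0\le\alpha\le\alpha_0=(\sqrt3-1)/2$, the EA converges for all $\ell$ and $N$.*

*(ii) With BLX-$\alpha$ and $\alpha>\alpha_0$, or with SBX of any index $\nu>1$, the best value almost surely stops above zero whenever $\ell$ and $N$ are sufficiently large.*

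**Proof:** If member $p$ wins a single tournament with probability $w_p$, each parent has distribution proportional to $w_p(1-w_p)$. These numbers are ordered like the $w_p$, so the selection hypothesis of Theorem 2(a) holds. For BLX-$\alpha$,
$$m(s)=\frac{2\big((1+\alpha)^{s+1}+\alpha^{s+1}\big)}{(s+1)(1+2\alpha)},\qquad m(2)=\frac12+\frac{(1+2\alpha)^2}6.$$
Thus $m(2)\le1$ exactly when $\alpha\le\alpha_0$, which proves (i).

At $\alpha_0$ we have $\varphi(2)=0$ and $\varphi'(2)<\ln(1+\alpha_0)-1/3<0$. By convexity, $m(s)>1$ for $s<2$. For $s\ge1$, $m(s)$ is nondecreasing in $\alpha$, because $|x|^s$ is convex and a larger $\alpha$ dilates $A$ about its mean. Hence $m_*>1$ for $\alpha>\alpha_0$.

For SBX, $\mathsf E\zeta=(\nu+1)^2/(\nu(\nu+2))>1$. So $m(s)\ge((1+\mathsf E\zeta)/2)^s>1$ on $[1,2]$. Theorem 1 with $\kappa=6$ gives (ii). $\square$

Theorem 1 needs $\theta=0$. If the best individual passes crossover unaltered at a positive rate, Rudolph's argument restores convergence. That argument counts only the mutated copies of the best individual. The next theorem shows that almost nothing is lost by ignoring all other children. Put $g=(2\pi\sigma^2)^{-\ell/2}$ and $\beta_\epsilon=g\operatorname{vol}(M_\epsilon)$.

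**Theorem 3** *Let $m_*>1$ and $0<\eta\le1$. There are $c,C>0$, depending only on $\eta$ and the law of $A$, with the following property. Suppose that selection has bounds $(\kappa,\theta)$ with*
$$\kappa\le\min\{e^{c\ell},N^c\},\qquad N^{-2}\le\theta\le\kappa^{-C}.$$
*Then for every $t\ge C\ln N$ and every Borel set $M\subseteq\mathbb R^\ell$,*
$$\mathsf E\,\#\{i\ge1:X_{t,i}\in M\}\le(1+\eta)\,\theta\,g\operatorname{vol}(M). \tag{12}$$
*If $f$ has a unique minimizer and $X_0$ does not contain it, then*
$$\liminf_{\epsilon\to0}\theta\beta_\epsilon\,\mathsf ET_\epsilon\ge1/(1+\eta).$$
*If, in addition, always $\pi_t(b,b)=\theta/N$ for a best member $b$, then $\limsup_{\epsilon\to0}\theta\beta_\epsilon\,\mathsf ET_\epsilon\le1$.*

**Proof:** By scaling, assume $\sigma=1$. Put $\xi=\eta/(54\kappa K^2)$. For suitable $c$ and $C$, Lemma 2(c) applies, $\theta\le\xi/12$, and $18\ln N\le\xi N$. Let $r=\lceil3\ln N\rceil$, and let $n$ be a constant multiple of $r$, to be fixed in step 3.

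*Step 1: most children have widely separated parents.* Start at any generation $t_0\ge2$. Let $S_0$ be its set of children with distinct parents, and put $S_{i+1}=S_i'$. Lemma 2 gives
$$\mathsf E\Phi(S_n)\le2\kappa\,4^{\tau\ell}e^{-4\tau\ell n}. \tag{13}$$
By (4), $N-|S_0|\le\xi N$ except with probability $N^{-6}$. If $N-|S_i|\le\xi N$, then Lemma 3 and (4) give
$$N-|S_{i+1}|\le18\kappa K^2\xi^2N+4\theta N+6\ln N\le\xi N,$$
except with probability $2KN^{-5}$.

*Step 2: their descendants take over.* Let $F_0=S_n$, and let $F_{i+1}$ contain the children with at least one parent in $F_i$, equal parents being allowed. Put $B_i=N-|F_i|$. Given the past, $B_{i+1}$ is binomial with mean at most
$$\theta(B_i+1)+\kappa B_i(B_i+1)/N.$$
If $B_i\le\xi N$, this mean is at most $\theta+\eta B_i/4$. In that case (4) gives $B_{i+1}\le\xi N$ except with probability $N^{-6}$. The numbers $e_i=\mathsf E[B_i\,1\{B_0,\dots,B_i\le\xi N\}]$ satisfy $e_{i+1}\le\theta+\eta e_i/4$. Adding the exceptional events, we obtain
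$$\mathsf EB_r\le(1+\eta/3)\theta+N^{-3}+2K(n+r+1)N^{-4}. \tag{14}$$

*Step 3: these descendants rarely come near a given point.* Let $\psi(y)=\max\{1,|y|\}^{-\tau}$. We claim that, for all real $a,b$,
$$\mathsf E\psi(Aa+(1-A)b)\le C_1\min\{\psi(a),\psi(b)\},\qquad\mathsf E\psi(a+Z)\le2\psi(a), \tag{15}$$
where $C_1$ depends only on the law of $A$. The second bound follows from $\psi(a+Z)\le(1+|Z|)\psi(a)$.

For the first bound, exchanging $A$ and $1-A$ shows that it suffices to compare with $\psi(a)$. We may assume $|a|>1$ and $w=|a-b|/|a|>0$. For $0<y\le1/2$, the density bound and Chebyshev's inequality give
$$\mathsf P\{|a+(1-A)(b-a)|\le y|a|\}\le\min\{2Dy/w,\ 4w^2m(2)\}\le(16D^2m(2))^{1/3}y^{2/3}.$$
Since $\tau<2/3$, integration proves (15).

Fix $x\in\mathbb R^\ell$. Let $Y_u$ be the position of child $u$ before mutation, and put
$$\Theta_i=\sum_{u\in F_i}\prod_j\psi(Y_{u,j}-x_j).$$
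By (3), $\mathsf E\Theta_0\le(8D)^{\tau\ell}N\,\mathsf E\Phi(S_n)$. Given the current population, each member has at most $3\kappa$ children in expectation. The two bounds in (15), applied in turn, yield
$$\mathsf E\Theta_{i+1}\le3\kappa C_1^\ell\,\mathsf E\sum_{u\in F_i}\prod_j\psi(X_{u,j}-x_j)\le3\kappa(2C_1)^\ell\,\mathsf E\Theta_i.$$
With (13) and $\kappa\le e^{\tau\ell}$, this gives $\mathsf E\Theta_r\le Ne^{\ell(C_2r-4\tau n)}$, where $C_2$ depends only on the law of $A$. Fix the ratio $n/r$ so large that $\mathsf E\Theta_r\le N^{-3}$.

*Step 4: conclusion.* Consider generation $t=t_0+n(k+1)+r$. Since $e^{-y^2/2}\le\psi(y)$, the densities of its children at $x$ sum to
$$g\,\mathsf E\sum_ve^{-\|Y_v-x\|^2/2}\le g\,(\mathsf E\Theta_r+\mathsf EB_r).$$
By (14) and $\theta\ge N^{-2}$, this is at most $(1+\eta)\theta g$ if $c$ is small. As $t_0$ and $x$ were arbitrary, (12) follows.

The bound (12) holds for every starting population, and every child has density at most $g$. So, given the past, a block of $J$ generations places a child in $M_\epsilon$ with probability at most
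$$\delta=\beta_\epsilon\big(CN\ln N+(1+\eta)\theta J\big).$$
If the minimizer is unique, $M_\epsilon$ shrinks to a point and $\beta_\epsilon\to0$. For small $\epsilon$ we get $\mathsf ET_\epsilon\ge J(1/\delta-1)$. Letting $\epsilon\to0$ and then $J\to\infty$ proves the lower bound.

The upper bound is the argument of [1]. Suppose the best member lies in $M_{\epsilon_0}$, a set of diameter $d$. Then each generation hits $M_\epsilon$, for $\epsilon<\epsilon_0$, with probability at least
$$1-\big(1-\theta\beta_\epsilon e^{-d^2/2}/N\big)^N.$$
Applied to the initial level set, this shows that every $\mathsf ET_{\epsilon_0}$ is finite. Applied after time $T_{\epsilon_0}$, it gives $\limsup_{\epsilon\to0}\theta\beta_\epsilon\mathsf ET_\epsilon\le e^{d^2/2}$. Finally let $\epsilon_0\to0$. $\square$

For example, suppose that crossover is always applied and that the parents win two independent binary tournaments, so that they may coincide. Then $\theta\sim4/N$. With an expanding crossover and large $\ell$ and $N$, the EA needs about $N^2/(4\beta_\epsilon)$ evaluations as $\epsilon\to0$. A single elitist individual with the same mutation needs only $(1+o(1))/\beta_\epsilon$.

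In summary, the hypothesis on crossover in [1] cannot be omitted. When it holds only through rare copies under an expanding crossover, the resulting bound is essentially best possible.

## V. OUTLOOK

Three questions remain open. First, the boundary case $m_*=1<m(2)$ is undecided. Second, our dimension threshold contains the factor $2^k$ and is far too large for practical use, so the smallest dimension in which BLX-$0.5$ with tournament selection fails is unknown. Third, Theorem 3 covers only small $\theta$. Step 2 of its proof suggests that the expected number of children in a bounded set eventually stays bounded independently of $N$ for every fixed $\theta<1$, but we have not proved this.
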